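# Tail Estimates for the Geoffrion Constant in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear fractional vector optimization problem with $m$ criteria, let $M(y)$ be the least Geoffrion trade-off constant at a properly efficient outcome $y$. We estimate the measure of the set where $M(y)>T$, within any bounded portion of the regular $k$-dimensional part of the Pareto front (the minimal set of the closure of the outcome set). If the denominators are comparable on sublevel sets, as they are under the proper efficiency conditions of Huong, Yao, and Yen, the measure is $O(T^{-1}(\log T)^{k-2})$ for $k\ge2$, and it vanishes for large $T$ when $k=1$. With no such assumption, it is $O(T^{-1/\min\{k,\,m-k+1\}})$ up to an explicit power of $\log T$. Examples show that all the powers of $T$ are best possible. So are the powers of $\log T$, except possibly in the second estimate when $m\ge 2k\ge4$.

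**Mathematics Subject Classification (2020).** 90C29, 90C32, 90C31, 28A75.

**Key Words.** Linear fractional vector optimization, Geoffrion's properly efficient solution, trade-off constant, Pareto front, Hausdorff measure, multi-affine polynomial.

## 1 Introduction

The theory of linear fractional vector optimization problems (LFVOPs) goes back to Choo and Atkins [6, 7]. One of its recurring themes is the proper efficiency of Geoffrion [9], which requires the gain-to-loss ratios at an efficient solution to be bounded by a constant.

Choo [5] proved that such a constant exists at every efficient solution of an LFVOP with a bounded constraint set. Chew and Choo [4] treated pseudolinear criteria under a boundedness condition. For unbounded constraint sets, sufficient conditions for proper efficiency were found by Huong, Yao, and Yen [11, 12], and conditions for improper efficiency by Huong and Yen [13]. The closest work to ours is [12]. Its first theorem makes every efficient solution proper when all the denominators increase along all the recession directions. Its second theorem also allows affine criteria.

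These results say that a constant exists at a given point, but not how it varies with the point. The variation matters because a decision maker accepts trade-offs only up to some level $T$. Solutions obeying a preset bound have been studied for this reason in [10, 15]. The growth of trade-offs at a single improper point is studied in [14].

For a linear problem, finitely many positive weight vectors produce all the efficient solutions, so one level $T$ serves them all. For the convex problem of minimizing $(x^p,-x)$ on $[0,1]$, with $p>1$, a level $T$ discards an arc of the Pareto front whose length has order $T^{-1/(p-1)}$. This leads to two questions about the problems of [12].

*Does one constant serve all the efficient solutions? If not, how much of the Pareto front is discarded at level $T$?*

To our knowledge, these questions have not been considered. The first has a negative answer already for three criteria on a square. We answer the second by estimating the measure $\mu_{k,R}(T)$ of the properly efficient outcomes in $[-R,R]^m$ that lie in the regular $k$-dimensional part of the front and need a constant larger than $T$ (Definition 2.3). For $1\le k\le m-1$, the estimates are as follows.

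| Denominators | Range | Estimate for $\mu_{k,R}(T)$ |
|---|---|---|
| comparable on sublevel sets | $k=1$ | $0$ for large $T$ |
| comparable on sublevel sets | $k\ge2$ | $O\big(T^{-1}(\log T)^{k-2}\big)$ |
| arbitrary positive | $m\le 2k-1$ | $O\big(T^{-1/(m-k+1)}(\log T)^{2k-m-1}\big)$ |
| arbitrary positive | $m\ge 2k$ | $O\big(T^{-1/k}(\log T)^{k-1}\big)$ |

The orders in the second and third rows are attained for all admissible $m$ and $k$. In the last row the power of $T$ is optimal, but we do not know whether a logarithmic factor is needed when $k\ge2$. None of the exponents depends on the number of variables or constraints.

The hypotheses of either theorem of [12] imply that the denominators are comparable on sublevel sets. Thus they give more than proper efficiency: they force the decay $1/T$, up to logarithms. Without them the exponent can drop to $1/2$ on a front of dimension $m-1\ge2$, and to $1/k$ on a $k$-dimensional front of large codimension. This happens even when the criteria are bounded and every feasible point is properly efficient.

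The proofs use the fact that, in the linear system describing a sublevel set of the objective map, each level enters only one inequality. The relevant determinants are therefore affine in each level. We combine this with sublevel estimates for polynomials, which are of a known type [1, 3]. The use of ratios of adjacent minors in the proof of Theorem 3.3 is familiar from circuit imbalances in linear programming [8].

Section 2 contains definitions and auxiliary facts. The estimates are proved in Section 3. Section 4 gives the examples establishing their sharpness and two open questions.

## 2 Notations and Definitions

Inequalities between vectors are componentwise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the maximum norm. We write $h^+=\max\{h,0\}$, $h^-=(-h)^+$, and $h_B=(h_j)_{j\in B}$. Lebesgue measure is denoted by $\operatorname{vol}$, and Euclidean $k$-dimensional Hausdorff measure by $\mathcal H^k$. The letter $C$ stands for positive constants, which may change from line to line. The standard facts on linear inequalities used below can be found in [16].

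Let $K\subset\mathbb R^n$ be a nonempty polyhedral convex set with recession cone $0^+K$. Let $I=\{1,\dots,m\}$, $m\ge2$, and
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i}\qquad(i\in I),$$
where all the denominators are positive on $K$. With $f=(f_1,\dots,f_m)$, we consider the problem

(VP) Minimize $f(x)$ subject to $x\in K$.

A point $y$ of a set $Z\subset\mathbb R^m$ is *minimal* if no other $y'\in Z$ satisfies $y'\le y$. The efficient solution set $E$ consists of the points $x\in K$ for which $f(x)$ is minimal in $f(K)$.

**Definition 2.1** The *Geoffrion constant* $M(y)$ of $y\in f(K)$ is the least $M\ge0$ such that
$$\|(y'-y)^-\|\le M\,\|(y'-y)^+\|\qquad\forall y'\in f(K).\tag{2.1}$$
If there is no such number, we put $M(y)=+\infty$.

Inequality (2.1) says that each gain is at most $M$ times some loss. Hence the set of properly efficient solutions in the sense of [9] is
$$E^{Ge}=\{x\in K: M(f(x))<+\infty\}.$$
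Put $I_1=\{i\in I: b_i\ne0\}$ and $I_0=I\setminus I_1$.

**Theorem 2.2** (See [12, Theorems 3.2 and 3.4])

(a) *If $b_i^Tv>0$ for all $i\in I$ and $v\in(0^+K)\setminus\{0\}$, then $E=E^{Ge}$. In particular, this holds for bounded $K$* [5].

(b) *Let $\bar x\in E$. Suppose that, for every $v\in(0^+K)\setminus\{0\}$, one has $b_j^Tv>0$ for all $j\in I_1$, and no pair $(i,j)\in I_0\times I_1$ satisfies both $a_i^Tv\le0$ and $\nabla f_j(\bar x)^Tv\ge0$. Then $\bar x\in E^{Ge}$.*

Let $Y=f(E^{Ge})$. By the *Pareto front* we mean the set $N$ of minimal points of $\operatorname{cl}f(K)$. It equals $f(E)$ when $f(K)$ is closed, for instance when $K$ is bounded. Since (2.1) extends to all $y'\in\operatorname{cl}f(K)$, one always has $Y\subset N$.

**Definition 2.3** The *regular $k$-dimensional part* $N_k$ of the front is the set of points of $N$ near which $N$ is a $k$-dimensional $C^1$ submanifold of $\mathbb R^m$. We put $Y_k=Y\cap N_k$ and
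$$\mu_{k,R}(T)=\mathcal H^k\{y\in Y_k\cap[-R,R]^m:\ M(y)>T\}.$$

The sets $N$, $Y$, and $\{y\in Y: M(y)>T\}$ are semialgebraic by the Tarski–Seidenberg theorem, and $N_k$ is open in $N$. So we are measuring Borel sets. As $N$ has empty interior, $\dim N\le m-1$. For $k=\dim N$, the set $N\setminus N_k$ lies in a semialgebraic set of dimension less than $k$ (see [2, Chapters 2 and 9]). In that case $Y_k$ can be replaced by $Y$ in the definition of $\mu_{k,R}$.

The sublevel sets $K^R=\{x\in K: f(x)\le R\mathbf 1\}$ are polyhedral. We say that (VP) has *comparable denominators on sublevel sets* if

**(CD)** for all $R>0$ and $i,j\in I$, the ratio $(b_i^Tx+\beta_i)/(b_j^Tx+\beta_j)$ is bounded on $K^R$.

This is a variant of the boundedness condition in [4].

A polynomial is *multi-affine* if it has degree at most one in each variable. For a polynomial $Q$, let $\|Q\|$ be the largest modulus of its coefficients. Estimates of the following kind are known (see [1, 3] and the references there). We prove the form that we need.

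**Lemma 2.4** *Let $W\subset\mathbb R^d$ be a compact cube, $Q$ a real polynomial with $\|Q\|=1$, and $0<\varepsilon<1$. The following hold with $C$ independent of $Q$ and $\varepsilon$.*

(a) *Let $d,\nu,r\ge1$. If $Q$ has degree at most $\nu$ in each variable, and degree exactly $\nu$ in at most $r$ variables, then*
$$\operatorname{vol}\{u\in W:|Q(u)|\le\varepsilon\}\le C\varepsilon^{1/\nu}\log^{r-1}(e/\varepsilon).$$

(b) *If $d\ge0$ and $Q$ is multi-affine, then*
$$\int_{W\cap\{|Q|\ge\varepsilon\}}\frac{du}{|Q(u)|}\le C\log^d(e/\varepsilon).$$

*Proof.* Let $g\ne0$ be a polynomial in one variable, of degree at most $\nu'$, where $1\le\nu'\le\nu$. If $|g|\le\varepsilon$ on a subset of length $\delta>0$ of a fixed interval, that subset contains $\nu'+1$ points at mutual distances at least $\delta/(2\nu')$. Lagrange interpolation at these points gives
$$\delta\le C(\varepsilon/\|g\|)^{1/\nu'}.\tag{2.2}$$
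Integrating this distribution estimate, we obtain on the same interval
$$\int|g|^{-p}\le C\|g\|^{-p}(1-p\nu')^{-1}\qquad(0<p<1/\nu),\tag{2.3}$$
with $C$ independent of $p$. Inequality (2.3) is also true for $\nu'=0$.

Let $\nu_l$ be the degree of $Q$ in $u_l$, with $\nu_1$ the largest. View $Q$ as a polynomial in $u_1$, and choose a coefficient $Q_1(u_2,\dots,u_d)$ with $\|Q_1\|=1$. By (2.2), the volume in (a) is at most $C\varepsilon^p\int|Q_1|^{-p}$. Apply (2.3) to $u_2,\dots,u_d$ in turn, each time retaining a coefficient of norm one. This bounds the volume by
$$C\varepsilon^p\prod_{l\ge2}(1-p\nu_l)^{-1}.$$
Choose $p$ so that $1-p\nu=1/\log(e/\varepsilon)$. Then $\varepsilon^p\le e\,\varepsilon^{1/\nu}$. At most $r-1$ factors of the product equal $\log(e/\varepsilon)$, and the others are at most $\nu$. This proves (a).

Assertion (b) is trivial for $d=0$. For $d\ge1$, the integral is at most
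$$\operatorname{vol}W+\int_\varepsilon^1s^{-2}\operatorname{vol}\{u\in W:|Q(u)|\le s\}\,ds,$$
and (a) applies with $\nu=1$ and $r=d$. $\square$

## 3 Tail Estimates for the Geoffrion Constant

Throughout this section, $1\le k\le m-1$ unless stated otherwise. Asymptotic estimates refer to $T\to\infty$, and their constants may depend on the problem and on $R$. We begin by reducing to bounded criteria.

**Lemma 3.1** *Suppose that $Y\cap[-R,R]^m\neq\emptyset$. Let $M'$ and $N'$ be the Geoffrion constant and the front of the problem with constraint set $K^{R+1}$. Then $f$ is bounded on $K^{R+1}$, the sets $N$ and $N'$ coincide in $(-\infty,R+1)^m$, and*
$$M'(y)\le M(y)\le\max\{M'(y),C\}\qquad\forall y\in f(K)\cap[-R,R]^m.$$

*Proof.* Fix $y^0\in Y\cap[-R,R]^m$. On $K^{R+1}$, the map $f$ is bounded above by definition, and bounded below by (2.1) at $y^0$.

The sets $\operatorname{cl}f(K)$ and $\operatorname{cl}f(K^{R+1})$ agree in the open set $O=(-\infty,R+1)^m$. Since $O-\mathbb R^m_+=O$, their minimal points in $O$ agree too.

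The inequality $M'\le M$ is clear. If $x\in K\setminus K^{R+1}$ and $\|y\|\le R$, then $t:=\|(f(x)-y)^+\|\ge1$, and
$$\|(f(x)-y)^-\|\le 2R+M(y^0)(t+2R)\le Ct.$$
This gives the remaining inequality. $\square$

Thus, to estimate $\mu_{k,R}(T)$, we may assume that $f$ is bounded on $K$ and drop the cube $[-R,R]^m$. Under (CD), we may also assume that the ratios of the denominators are bounded on $K$.

Next, write $K=\operatorname{conv}\{u^1,\dots,u^s\}+\operatorname{cone}\{u^{s+1},\dots,u^{n'}\}$, and take the coefficients in this representation as new variables. This leaves $f(K)$, and hence $M$, $Y$, and $N$, unchanged. After renaming the data, we obtain the *reduced form*
$$K=\{x\in\mathbb R^n_+:x_1+\dots+x_s=1\},\qquad f_i(x)=\frac{a_i^Tx}{b_i^Tx},\qquad f(K)\text{ bounded}.\tag{3.1}$$
Each $b_i$ is nonnegative, and its first $s$ coordinates are positive.

Under (CD), we can arrange that *all* the coordinates of all the $b_i$ are positive. Indeed, suppose that the $l$-th coordinate of some $b_i$ is zero. Then $l>s$, and we can let $x_l\to\infty$. Since the ratios of the denominators and the criteria are bounded, the $l$-th coordinates of all the $b_j$ and $a_j$ vanish. So the variable $x_l$ can be deleted.

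In the reduced form, put $\ell_i(t)=a_i-tb_i$. The map $f$ is homogeneous of degree zero, and
$$\nabla f_i(x)=\frac{\ell_i(f_i(x))}{b_i^Tx},\qquad Df(x)x=0.\tag{3.2}$$
For $S\subset\{1,\dots,n\}$, let $\mathbb R^S$ be the corresponding coordinate subspace, and let $K_S$ be the set of points of $K$ with support exactly $S$. If nonempty, $K_S$ is a relatively open convex set of dimension $|S|-1$.

For $y\in N_k$, let $L(y)$ be the tangent space of $N$ at $y$. For $|S|=k+1$, put
$$X_S=\{x\in K_S:\ f(x)\in Y_k,\ Df(x)(\mathbb R^S)=L(f(x))\}.$$

**Lemma 3.2** *Let* (VP) *be in the reduced form.*

(a) *If $x\in K$ and $y=f(x)\in Y_k$, then*
$$L(y)\cap\mathbb R^m_+=\{0\},\qquad Df(x)(\mathbb R^n_+)\subset L(y)+\mathbb R^m_+.$$

(b) *The set $Y_k\setminus\bigcup_{|S|=k+1}f(X_S)$ is $\mathcal H^k$-null. It is finite if $k=1$.*

*Proof.* (a) Write $L=L(y)$. Passing to tangent vectors in (2.1) gives $\|h^-\|\le M(y)\|h^+\|$ for $h\in L$. As $L=-L$, the first assertion follows.

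Let $v\ge0$ and $h=Df(x)v$. By homogeneity, $f(x+tv)\in f(K)$ for $t>0$. Since $\operatorname{cl}f(K)$ is compact, there is $y^t\in N$ with
$$y^t\le f(x+tv)=y+th+o(t)\qquad(t\downarrow0).$$
So $\|(y^t-y)^+\|=O(t)$, and (2.1) yields $\|y^t-y\|=O(t)$. Any cluster point $h'$ of $(y^t-y)/t$ belongs to $L$ and satisfies $h'\le h$.

(b) Given $y\in Y_k$, choose $x\in K$ with $f(x)=y$ and with minimal support $S$. The kernel of $Df(x)$ on $\mathbb R^S$ is $\mathbb Rx$. Otherwise it would contain a vector $v\ne0$ with $v_1+\dots+v_s=0$. By (3.2), $f$ would then equal $y$ on $(x+\mathbb Rv)\cap K$, and this set contains a point with smaller support.

For $v\in\mathbb R^S$, both vectors $tx\pm v$ are nonnegative when $t$ is large. By (a) and (3.2), $h=Df(x)v$ satisfies $h\in L+w$ and $-h\in L+w'$ for some $w,w'\ge0$. Then $w+w'\in L\cap\mathbb R^m_+$, so $w=0$ and $h\in L$.

It follows that $|S|-1\le k$, and that $x\in X_S$ if equality holds. The remaining outcomes lie in the sets $f(K_S)$ with $|S|\le k$. These are smooth images of sets of dimension at most $k-1$. $\square$

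Fix $S$ with $|S|=k+1$, and let $x\in\mathbb R^S$ have positive denominators. We call a $k$-element set $B\subset I$ a *basis at $x$* if the linear forms $\ell_j(f_j(x))$, $j\in B$, are independent on $\mathbb R^S$. Their common kernel in $\mathbb R^S$ is then $\mathbb Rx$, so $f_B(x)$ determines $x$ up to a scalar.

Consequently, on an affine hyperplane of $\mathbb R^S$ not containing $0$, the map $f_B$ is a diffeomorphism from the set of points where $B$ is a basis onto an open subset of $\mathbb R^k$. For $x\in X_S$, the set $B$ is a basis exactly when $h\mapsto h_B$ maps $L(f(x))$ bijectively onto $\mathbb R^k$.

We can now prove the first main result.

**Theorem 3.3** *Suppose that* (CD) *holds, and let $R>0$. Then $M$ is bounded on $Y_1\cap[-R,R]^m$, and*
$$\mu_{k,R}(T)=O\big(T^{-1}(\log T)^{k-2}\big)\qquad(2\le k\le m-1).$$

*Proof.* We use the reduced form, with strictly positive vectors $b_i$. By Lemma 3.2(b), it suffices to consider the outcomes $y=f(x)$ with $x\in X_S$, for a fixed $S$. Rescale $x$ so that it belongs to the compact simplex
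$$\Sigma=\{x\in\mathbb R^S:\ x\ge0,\ \mathbf 1^Tx=1\}.$$
On $\Sigma$, the denominators lie between two positive constants, and $f$ is Lipschitz.

STEP 1: *A bound in terms of the tangent space.* By Lemma 3.2(a), the polyhedron $\{h\in L(y):h\le\mathbf 1\}$ is bounded. Let $\kappa$ be the maximum of $\|h\|$ on it. Then $\|h^-\|\le\kappa\|h^+\|$ for $h\in L(y)$, and therefore also for $h\in L(y)+\mathbb R^m_+$.

Take $x'\in K$, rescaled to have coordinate sum one. The vector $h=Df(x)x'$ lies in $L(y)+\mathbb R^m_+$, and
$$h_i=\frac{b_i^Tx'}{b_i^Tx}\,(f_i(x')-y_i).$$
The first factor lies between two fixed positive constants. Hence $M(y)\le C\kappa$.

The maximum $\kappa$ is attained at a vertex $h$, and $h_B=\mathbf 1$ for some basis $B$ at $x$. Let $J_B$ denote the Jacobian determinant of $f_B$ in fixed affine coordinates on $\Sigma$. By Cramer's rule,
$$|h_i|\le\sum_{j\in B}\frac{|J_{(B\setminus\{j\})\cup\{i\}}(x)|}{|J_B(x)|}\qquad(i\notin B).\tag{3.3}$$

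STEP 2: *Passage to multi-affine polynomials.* For $G\subset I$ with $|G|=k-1$ and $j\notin G$, put
$$\Delta_{G,j}(w)=\det\big((\ell_l(w_l))_{l\in G},\,a_j,\,b_j\big),$$
where all the vectors are restricted to the coordinates in $S$. This is a multi-affine polynomial in $w\in\mathbb R^{k-1}$.

At $w=f_G(x)$, replace $a_j$ by $\ell_j(f_j(x))$, which does not change the determinant. Evaluate the $k+1$ forms on $v^1,\dots,v^k,x$, where $v^1,\dots,v^k$ is a fixed basis of the direction space of $\Sigma$. All the forms except $b_j$ vanish at $x$, and $\det(v^1,\dots,v^k,x)$ is constant on $\Sigma$. So (3.2) gives, with a constant $c>0$,
$$|J_{G\cup\{j\}}(x)|=c\,\frac{|\Delta_{G,j}(f_G(x))|}{(b_j^Tx)^2\prod_{l\in G}b_l^Tx}.\tag{3.4}$$

Suppose that $T$ is large and $M(y)>T$. By Step 1 and (3.4), there are $G$ and distinct $i,j\notin G$ such that $x\in X(C/T)$, where
$$X(\varepsilon)=\{x\in\Sigma:\ 0<|P(f_G(x))|\le\varepsilon|Q(f_G(x))|\},\qquad P=\Delta_{G,j},\quad Q=\Delta_{G,i}.$$
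If $k=1$, then $P$ and $Q$ are constants, so $X(\varepsilon)$ is empty for small $\varepsilon$. The exceptional set in Lemma 3.2(b) is finite, and $M$ is finite on it. This proves the first assertion.

For $k\ge2$, since $f$ is Lipschitz on $\Sigma$, it remains to show that
$$\operatorname{vol}X(\varepsilon)=O\big(\varepsilon\log^{k-2}(1/\varepsilon)\big)\qquad(\varepsilon\downarrow0).\tag{3.5}$$

STEP 3: *Proof of* (3.5). We may assume that $X(\varepsilon)\neq\emptyset$ for all $\varepsilon>0$. Then $Q/P$ is unbounded on a bounded set, so it is not a polynomial.

There is a variable on which both $P$ and $Q/P$ depend. Otherwise, substituting suitable constants for the variables occurring in $P$ would leave $Q/P$ unchanged and turn it into a polynomial. Call this variable $w_1$, write $w=(w_1,w')$, and put
$$P=P_0+w_1P_1,\qquad Q=Q_0+w_1Q_1,\qquad \Gamma=P_1Q_0-P_0Q_1.$$
Here $P_0,P_1,Q_0,Q_1$ are multi-affine in $w'\in\mathbb R^{k-2}$. By the choice of $w_1$, neither $P_1$ nor $\Gamma$ is the zero polynomial. The function $\theta=P/Q$ satisfies
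$$Q\,\frac{\partial\theta}{\partial w_1}=P_1-\theta Q_1=\frac{\Gamma}{Q}.\tag{3.6}$$

By (3.4), $G\cup\{i\}$ is a basis at every point of $X(\varepsilon)$. In particular, $f_G$ is a submersion there. So substituting $w=f_G(x)$ into $\Gamma$ gives a nonzero rational function of $x$ whose denominator is positive on $\Sigma$. Applying Lemma 2.4(a) to its numerator, we find a fixed integer $p$ such that
$$\operatorname{vol}\{x\in\Sigma:|\Gamma|<\varepsilon^p\}=O(\varepsilon).$$

Let $X'$ be the part of $X(\varepsilon)$ where $|\Gamma|\ge\varepsilon^p$. On $X'$, the map $(f_G,f_i)$ is injective, its Jacobian has modulus at least $|Q(w)|/C$, and its last component is bounded. Hence
$$\operatorname{vol}X'\le C\int_{f_G(X')}\frac{dw}{|Q(w)|}.$$
For fixed $w'$ with $\Gamma(w')\ne0$, the linear fractional function $w_1\mapsto\theta$ is injective. Changing variables by (3.6), we obtain
$$\operatorname{vol}X'\le C\int_{-\varepsilon}^{\varepsilon}\ \int_{W\cap\{|P_1-\theta Q_1|\ge\varepsilon^p/C\}}\frac{dw'}{|P_1-\theta Q_1|}\,d\theta,$$
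where $W$ is a fixed cube in $\mathbb R^{k-2}$. For small $|\theta|$, the norm of the multi-affine polynomial $P_1-\theta Q_1$ lies between $\|P_1\|/2$ and $2\|P_1\|$. By Lemma 2.4(b), the inner integral is $O(\log^{k-2}(1/\varepsilon))$, uniformly in $\theta$. This proves (3.5) and the theorem. $\square$

The theorem yields the following quantitative form of both results of [12].

**Corollary 3.4** *Suppose that the hypothesis of Theorem 2.2*(a) *holds, or that the hypotheses of Theorem 2.2*(b) *hold at some $\bar x\in E$. Then* (CD) *holds and $E=E^{Ge}$. Moreover, for every $R>0$:*

(i) *if $\dim N\le1$, in particular if $m=2$, then $M$ is bounded on $f(E)\cap[-R,R]^m$;*

(ii) *if $k=\dim N\ge2$, then*
$$\mathcal H^k\{y\in f(E)\cap[-R,R]^m:\ M(y)>T\}=O\big(T^{-1}(\log T)^{k-2}\big).$$

*Under the hypothesis of Theorem 2.2*(a), *the set $f(K)$ is bounded, so the cube can be omitted.*

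*Proof.* Under the hypothesis of Theorem 2.2(a), represent $K$ by points and nonzero directions, as in the passage to (3.1). All the coefficients of the new denominators are positive. So the criteria and the ratios of the denominators are bounded on $K$. The equality $E=E^{Ge}$ is the assertion of that theorem.

Now assume the hypotheses of Theorem 2.2(b) at $\bar x$. If $I_0=\emptyset$, we are in the previous case. If $I_1=\emptyset$, the denominators are constant, and Theorem 2.2(b) applies at every efficient solution.

Suppose that both index sets are nonempty. If some $K^R$ were unbounded, it would have a recession direction $v\ne0$, and $a_i^Tv\le0$ for all $i\in I_0$. The hypothesis would give $\nabla f_j(\bar x)^Tv<0$ for all $j\in I_1$. Since $f_j(\bar x+v)-f_j(\bar x)$ is a positive multiple of $\nabla f_j(\bar x)^Tv$, this contradicts $\bar x\in E$. So every $K^R$ is bounded, and (CD) follows. As $\bar x\in E^{Ge}$, Lemma 3.1 applies for all large $R$. Together with Theorem 2.2(a) on $K^{R+1}$, it gives $E=E^{Ge}$.

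Assertions (i) and (ii) now follow from Theorem 3.3, because $Y\setminus Y_1$ is finite in case (i), and $Y\setminus Y_k$ is $\mathcal H^k$-null in case (ii). $\square$

We now drop (CD). The tangent space then no longer controls $M(y)$, because distant outcomes can produce large trade-offs (see Example 4.3). The next lemma handles these by keeping a linear programming dual solution feasible while the levels of the criteria vary.

**Lemma 3.5** *Let* (VP) *be in the reduced form. There are a finite family $\mathcal Q$ of nonzero multi-affine polynomials in $k$ variables and a constant $C_0$ with the following property. If $x\in X_S$, $y=f(x)$, and $M(y)>T\ge1$, then*
$$|Q(y_B)|\le C_0/T$$
*for some $Q\in\mathcal Q$ and some basis $B$ at $x$.*

*Proof.* For each triple $(S,B,i)$ with $|S|=k+1$, $|B|=k$, and $i\in I\setminus B$, consider the linear system
$$a_i-\varphi\, b_i+\sum_{j\in B}\lambda_j\ell_j(u_j)=\rho,\qquad \rho_S=0,\tag{3.7}$$
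with parameter $u=(u_j)_{j\in B}$. It consists of $n$ equations in the $n$ unknowns $\varphi$, $(\lambda_j)_{j\in B}$, and $(\rho_l)_{l\notin S}$. Each $u_j$ occurs in only one column. Hence the determinant $\Delta(u)$ of the system and all the numerators in Cramer's rule are multi-affine. Let $\mathcal Q$ consist of all the nonzero polynomials obtained in this way.

Let $x,y,T$ be as in the statement, and let $\delta$ be the diameter of $f(K)$. There are $x'\in K$ and $i\in I$ such that
$$y_i-f_i(x')>Tt,\qquad\text{where }t=\|(f(x')-y)^+\|.\tag{3.8}$$
In particular, $t\le\delta/T$.

By Lemma 3.2(a) and Stiemke's theorem, $L(y)^\perp$ contains a strictly positive vector. So, on $L(y)$, the functional $-h_i$ is a nonnegative combination of the functionals $h_j$, $j\ne i$, and these span the dual space. By Carathéodory's theorem, independent functionals suffice in this combination. Completing them to a basis, we obtain a basis $B\not\ni i$ at $x$ and numbers $\xi_j\ge0$ with
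$$h_i+\sum_{j\in B}\xi_jh_j=0\qquad\forall h\in L(y).$$
The left-hand side vanishes on $Df(x)(\mathbb R^S)$. By Lemma 3.2(a), it is nonnegative on $Df(x)(\mathbb R^n_+)$. In view of (3.2), system (3.7) at $u=y_B$ therefore has a solution with
$$\varphi=y_i,\qquad\lambda_j=\xi_j\frac{b_i^Tx}{b_j^Tx}\ge0,\qquad\rho\ge0.$$
Also $\Delta(y_B)\ne0$, because the forms $\ell_j(y_j)$, $j\in B$, are independent on $\mathbb R^S$ and vanish at $x$, whereas $b_i^Tx>0$.

Put $u=y_B+t\mathbf 1$. The points $y_B$ and $u$ lie in a fixed cube, on which the members of $\mathcal Q$ have a common Lipschitz constant $\Lambda$. Let $C_0\ge2\Lambda\delta$, and suppose that $|Q(y_B)|>C_0/T$ for all $Q\in\mathcal Q$. Then each $Q\in\mathcal Q$ has the same sign at $u$ as at $y_B$, and $|\Delta(u)|\ge C_0/(2T)$. So the solution of (3.7) at $u$ still satisfies $\lambda\ge0$ and $\rho\ge0$.

Take the scalar product of (3.7) with $x'\ge0$. Since $f_j(x')\le u_j$, we have $\ell_j(u_j)^Tx'\le0$ for $j\in B$. Hence $f_i(x')\ge\varphi(u)$. Write $\varphi=P/\Delta$ by Cramer's rule. The polynomial $y_i\Delta-P$ vanishes at $y_B$, so
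$$y_i-f_i(x')\le\frac{|y_i\Delta(u)-P(u)|}{|\Delta(u)|}\le\frac{2(|y_i|+1)\Lambda}{C_0}\,Tt.$$
As $f(K)$ is bounded, this contradicts (3.8) for a sufficiently large fixed $C_0$. $\square$

**Theorem 3.6** *Let $1\le k\le m-1$, and put*
$$\nu=\min\{k,\,m-k+1\},\qquad \sigma=\begin{cases}2k-m-1&\text{if } m\le2k-1,\\ k-1&\text{if } m\ge2k.\end{cases}$$
*For every problem* (VP) *and every $R>0$,*
$$\mu_{k,R}(T)=O\big(T^{-1/\nu}(\log T)^{\sigma}\big).$$

*Proof.* We use the reduced form. Fix $S$ with $|S|=k+1$, a $k$-element set $B\subset I$, and a nonzero multi-affine polynomial $Q$ in $k$ variables. Let $U$ be the set of points of $K_S$ at which $B$ is a basis. By Lemmas 3.2(b) and 3.5, it suffices to prove that
$$\mathcal H^k\{f(x):x\in U,\ |Q(f_B(x))|\le\varepsilon\}=O\big(\varepsilon^{1/\nu}\log^\sigma(1/\varepsilon)\big).\tag{3.9}$$

The projection onto the coordinates in $B$ may shrink measure drastically, so we change coordinates. For each $k$-element set $A\subset I$, let $U_A$ be the set of points of $U$ at which the Jacobian of $f_A|_{K_S}$ has the largest modulus among all the $k\times k$ minors of $D(f|_{K_S})$. These sets cover $U$, and $A$ is a basis at every point of $U_A$. The area formula and the Cauchy–Binet formula give
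$$\mathcal H^k(f(X))\le\binom mk^{1/2}\operatorname{vol}f_A(X)\qquad\text{for Borel sets }X\subset U_A.\tag{3.10}$$

Fix $A$ with $U_A\ne\emptyset$. Let $z(u)\in\mathbb R^S$ be the vector of signed maximal minors of the $k\times(k+1)$ matrix whose rows are $\ell_j(u_j)$, $j\in A$, restricted to $S$. Its entries are multi-affine in $u$. If $A$ is a basis at $x$ and $u=f_A(x)$, then $z(u)$ is a nonzero multiple of $x$. Thus
$$f_l(x)=\frac{a_l^Tz(u)}{b_l^Tz(u)}\qquad(l\in I).$$
In $Q(y_B)$, substitute this expression for $y_l$ when $l\in B\setminus A$, and substitute $u_l$ when $l\in A\cap B$. Since $Q$ is multi-affine,
$$\widetilde Q(u):=Q(y_B)\prod_{l\in B\setminus A}b_l^Tz(u)$$
is a polynomial. It is nonzero, because $f_B$ is an open map on the nonempty open subset of $K_S$ where both $A$ and $B$ are bases. As $f$ is bounded, $|Q(f_B(x))|\le\varepsilon$ implies $|\widetilde Q(f_A(x))|\le C\varepsilon$ for $x\in U_A$.

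Put $d=|B\setminus A|\le\min\{k,m-k\}$. The degree of $\widetilde Q$ is at most $d+1$ in each of the $k-d$ variables indexed by $A\cap B$, and at most $d$ in each of the others.

CASE 1: $m\le2k-1$. Here $d\le m-k=\nu-1$, so all the degrees are at most $\nu$. The degree $\nu$ can occur only if $d=m-k$, and then in at most $2k-m=\sigma+1$ variables.

CASE 2: $m\ge2k$. Here $\nu=k$. If $d<k$, all the degrees are at most $d+1\le k$. If $d=k$, then $A\cap B=\emptyset$, and again all the degrees are at most $k$. There are $k=\sigma+1$ variables.

In both cases, Lemma 2.4(a) with $r=\sigma+1$, together with (3.10), gives (3.9). $\square$

**Corollary 3.7** *The function $M^p$ is $\mathcal H^k$-integrable on $Y_k\cap[-R,R]^m$ whenever $0<p<1/\min\{k,m-k+1\}$. Under* (CD), *it is integrable whenever $0<p<1$.*

*Proof.* The set has finite measure by Lemmas 3.1 and 3.2(b) and by (3.10). For the stated values of $p$, Theorems 3.6 and 3.3 show that $\int_1^\infty T^{p-1}\mu_{k,R}(T)\,dT$ converges. $\square$

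## 4 Illustrative Examples

We will use two elementary facts. First, a coordinate projection does not increase $\mathcal H^k$. Second, for fixed $r\ge1$ and $\delta>0$, there is $c>0$ such that
$$\operatorname{vol}\{u\in(0,\delta)^r:\ u_1\cdots u_r<\varepsilon\}\ge c\,\varepsilon\log^{r-1}(1/\varepsilon)\tag{4.1}$$
for all small $\varepsilon>0$.

The first example shows that the order in Theorem 3.3 and Corollary 3.4(ii) is attained, even on a cube.

**Example 4.1** Let $2\le k\le m-1$, $K=[0,1]^k$, and
$$f_l(x)=\frac{x_l}{1+x_{l+1}}\quad(l<k),\qquad f_k(x)=x_k,\qquad f_{k+1}(x)=\dots=f_m(x)=-x_1.$$
For $y=f(x)$, one has $x_l=y_l(1+x_{l+1})$ for $l<k$. Hence
$$y_{k+1}=\dots=y_m=-(y_1+y_1y_2+\dots+y_1y_2\cdots y_k).\tag{4.2}$$
Every $(y_1,\dots,y_k)\in(0,\frac12)^k$ is attained. Lowering any of these $k$ coordinates, while keeping them nonnegative, strictly raises (4.2). So the corresponding solutions are efficient, and they are proper by Theorem 2.2(a). Their outcomes form an open piece of the smooth graph (4.2), which contains $N$. Thus they belong to $Y_k$.

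Lowering $y_k$ by a small $\eta>0$, with $y_1,\dots,y_{k-1}$ fixed, raises (4.2) by $\eta\,y_1\cdots y_{k-1}$. Therefore
$$M(y)\ge\frac1{y_1\cdots y_{k-1}}.$$
By (4.1), $\mu_{k,1}(T)\ge c\,T^{-1}(\log T)^{k-2}$ for large $T$. In particular, for $k=2$ and $m=3$, every efficient solution is proper, but $M$ is unbounded and has infinite mean over the front.

The next example attains the order in Theorem 3.6 for all $m\le2k-1$.

**Example 4.2** Let $k+1\le m\le2k-1$. Put $q=m-k\ge1$ and $r=2k-m\ge1$. Use the $k=q+r$ variables
$$\tau,\qquad v_1,\dots,v_q,\qquad z_1,\dots,z_{r-1},$$
and write $z_0=\tau+v_1$ and $z_r=1$. Let $K$ be defined by
$$\tau\ge1,\qquad1\le v_j\le2\quad(1\le j\le q),\qquad z_0\ge z_1\ge\dots\ge z_r.$$
The $m=2q+r$ criteria are
$$s_l=\frac{z_l}{z_{l-1}}\ \ (1\le l\le r),\qquad v_j\ \ (1\le j\le q),\qquad g_j=\frac{v_j}{\tau+v_{j+1}}\ \ (1\le j<q),\qquad-\frac1\tau.$$
They take values in $[-2,2]$, and $s_1\cdots s_r=1/(\tau+v_1)$.

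*Every feasible point is properly efficient.* Fix a feasible point, and consider a second one, marked by primes, at which no criterion is larger by more than $t\ge0$. We show that all the criteria change by $O(t)$, with constants depending only on the fixed point. As $f$ is bounded, we may assume that $t\le1/(2\tau)$.

The last criterion, the criteria $v_j$, and the product of the $s_l$ give, respectively,
$$\tau'-\tau\le Ct,\qquad v_j'-v_j\le t,\qquad(\tau'-\tau)+(v_1'-v_1)\ge-Ct.$$
So $\tau'-\tau$ and $v_1'-v_1$ are $O(t)$. The criterion $g_j$ gives
$$v_j'-v_j\le g_j\big((\tau'-\tau)+(v_{j+1}'-v_{j+1})\big)+Ct.$$
Since $g_j>0$, induction shows that $v_j'-v_j=O(t)$ for all $j$. Hence $g_j'-g_j=O(t)$ as well. Finally, $\prod s_l'=\prod s_l+O(t)$ and $0<s_l'\le s_l+t$, which forces $s_l'-s_l=O(t)$ for each $l$.

Thus $E^{Ge}=K$. Since $f$ is injective and $f(K)\subset N\subset\operatorname{cl}f(K)$, we have $\dim N=k$. So $\mathcal H^k$-almost every outcome belongs to $Y_k$.

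*The lower bound.* Every $(s,v)\in(0,\frac13)^r\times(1,2)^q$ is attained, with $\tau\ge1/(3s_1\cdots s_r)$. At such a point, define
$$\omega_1=1,\qquad\omega_{j+1}=1+\omega_j/g_j\quad(1\le j<q).$$
For a small $\eta>0$, replace $\tau$ by $\tau+\eta$ and each $v_j$ by $v_j-\omega_j\eta$. The new point is feasible, and all the $s_l$ and $g_j$ are unchanged. Only $-1/\tau$ increases, by at most $\eta/\tau^2$. The criterion $v_q$ decreases by $\omega_q\eta\ge(\tau/2)^{q-1}\eta$, because $g_j\le2/\tau$. Hence
$$M(y)\ge2^{1-q}\tau^{q+1}\ge c\,(s_1\cdots s_r)^{-(q+1)}.$$
By (4.1), for large $T$,
$$\mu_{k,2}(T)\ge c\,T^{-1/(m-k+1)}(\log T)^{2k-m-1}.$$

For $m\ge2k\ge4$, take $r=1$ and $q=k-1$, and repeat one criterion until there are $m$ of them. Then $\mu_{k,2}(T)\ge c\,T^{-1/k}$. So the power of $T$ in Theorem 3.6 is optimal in this range too.

When $r=1$, the recession cone is the nonnegative $\tau$-axis, and every nonconstant denominator increases along it. So the first hypothesis of Theorem 2.2(b), even together with $E=E^{Ge}$, does not yield the estimate of Corollary 3.4. The smallest instance is
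$$f(\tau,v)=\Big(\frac1{\tau+v},\ v,\ -\frac1\tau\Big),\qquad\tau\ge1,\quad1\le v\le2,$$
for which $\mu_{2,2}(T)$ has exact order $T^{-1/2}$.

The last example treats $k=1$. It also shows that (CD) cannot be removed from the boundedness assertion of Theorem 3.3.

**Example 4.3** Let $K=[0,\infty)\times[-1,1]$, $f_1(x)=-x_2$, and $f_2(x)=x_2/(x_1+1)$. Then
$$f(K)=\{(a,-\theta a):|a|\le1,\ 0<\theta\le1\},\qquad N=\{(s,-s):0<s\le1\}\cup\{(-1,0)\}.$$
Fix $y=(s,-s)$ with $0<s<1$. Outcomes with $a\ge0$ have nonnegative coordinate sum, so they give gain-to-loss ratios at most one. Outcomes with $a<0$ give the ratios $(s-a)/(s-\theta a)$, whose supremum is $(s+1)/s$. Thus $M(y)=1+1/s$, and $\mu_{1,1}(T)$ has exact order $T^{-1}$. Repeating a criterion gives the same order for every $m\ge2$.

These examples also show that the ranges of $p$ in Corollary 3.7 cannot be enlarged, apart from the case $k=1$ under (CD), where $M$ is bounded. We close with two questions left open by our results.

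**(Q1)** Can the logarithmic factor be removed from Theorem 3.6 when $m\ge2k\ge4$?

**(Q2)** Our estimates concern regular points of $N$. If $K$ is unbounded, $f(E)$ may have smaller dimension than $N$. Under the hypothesis of Theorem 2.2(a), what is the optimal tail estimate on all of $f(E)$ for the Hausdorff measure of dimension $\dim f(E)$?
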